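# AN EXCHANGE ARGUMENT FOR LOW-RANK SOLUTIONS OF SPARSE LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Madani, Sojoudi, Fazelnia and Lavaei showed how to turn a positive-definite solution of a sparse linear matrix inequality (LMI) into a low-rank one by convex optimization. If the cost matrix has the pattern of an enriched supergraph, built from a tree decomposition of width $t$, then every minimizer has rank at most $t+1$. For an arbitrary supergraph, they bounded the rank through minimum semidefinite rank and zero forcing. This paper gives a short, self-contained proof of the whole theorem, over the real and the complex numbers. The key step swaps parts of two rank-one terms across a cut of the graph. It yields the bound $t+1$ with no dual problem and no auxiliary graph parameter. One separating hyperplane then gives the bounds for arbitrary supergraphs. The same swap also proves the companion theorem for singular starting points, under its original rank condition on the weights.

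## 1. Introduction

Let $\mathbb F_n$ be the space of $n\times n$ real symmetric matrices or of $n\times n$ complex Hermitian matrices. Given $\mathbf M_1,\dots,\mathbf M_p\in\mathbb F_n$ and real numbers $a_1,\dots,a_p$, consider the LMI problem

$$
\text{find }\ \mathbf X\in\mathbb F_n\quad\text{subject to}\quad \operatorname{trace}\{\mathbf M_k\mathbf X\}\le a_k\ \ (k=1,\dots,p),\qquad \mathbf X\succeq0. \tag{1.1}
$$

Its sparsity graph $\mathcal G$ joins distinct indices $i$ and $j$ when some $\mathbf M_k$ has a nonzero $(i,j)$ entry. The linear constraints involve only the diagonal and the entries on the edges of $\mathcal G$. One may therefore freeze these entries at the values of a known solution and minimize a linear function of the others. The main theorem of Madani, Sojoudi, Fazelnia and Lavaei [1, Theorem 4.2] bounds the rank of **every** minimizer when the known solution is positive definite. The bounds depend only on the sparsity patterns. Our purpose is to give a simpler proof of this theorem.

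**1.1. Earlier Work.** A feasible problem (1.1) has *some* solution of rank at most the treewidth of $\mathcal G$ plus one. Laurent and Varvitsiotis [2, Lemmas 2 and 3] prove this in the real case by gluing Gram representations. That construction does not describe the minimizers of a given objective.

The proof in [1] has four ingredients:

1. Strong duality and complementary slackness transfer the question to an optimal dual matrix.
2. The rank of that matrix is at least the ordered-set (OS) number of its graph, by Hackney et al. [3].
3. The OS number and the positive semidefinite zero forcing number add up to the number of vertices, by Barioli et al. [4, Theorem 3.6].
4. An induction on the tree decomposition produces long OS-vertex sequences in a family of subgraphs of the enriched supergraph [1, Theorem 3.5].

The OS number can be bypassed with the direct nullity bound [4, Theorem 3.5]. The resulting proof still needs the dual matrix and a forcing set for each graph that this matrix might have. Dual matrices are used for dimension reduction in a similar way in [2] and [5].

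**1.2. Contributions.** We work with the minimizer itself. Suppose that a vector in its range vanishes on one bag but not on an adjacent bag. We exchange part of this vector with part of a second vector of size $\varepsilon$. The exchange lowers the objective by order $\varepsilon$, while supplying the second vector costs only order $\varepsilon^2$. This contradiction proves the bound $t+1$ without any of the four ingredients above.

The minimum-rank bound for an arbitrary supergraph calls for a positive semidefinite matrix with a prescribed pattern. We obtain it from one separating hyperplane. This step is the usual duality argument cut down to what is needed, and we claim no novelty for it. The zero forcing bound then follows from the same exchange.

The exchange does not require strict feasibility. It therefore also proves [1, Theorem 5.4], which treats singular starting points under a rank condition on the weights and has a separate, longer proof in [1]. We do not revisit the third convex program of [1].

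Several ideas have precedents. Bounding the dimension of a space of vectors by propagating zeros is the method of [4], where it is applied to kernels. Enriched supergraphs are close to the products of a tree and a complete graph studied by Colin de Verdière [6]; see also [4, Corollary 3.9]. Recombining two rank-one terms is a familiar device from Sturm and Zhang [7]. Wu [8] rotates the Gram vectors on one side of a cut to study factorized problems with unit diagonal. We have not found the exchange lemma below, or a duality-free proof of the bound $t+1$ for every minimizer, in earlier work.

**1.3. Simple Illustrative Example.** The following case of [1, Example 1] displays the mechanism.

EXAMPLE 1. Minimize $\sum_i c_iX_{i,i+1}$, with all $c_i\neq0$, over real matrices $\mathbf X\succeq0$ with unit diagonal. Suppose that a minimizer $\mathbf X$ has rank at least two. Its range then contains a vector $z$ with $z_1=\dots=z_k=0\ne z_{k+1}$ for some $k\geq1$. Scale $z$ so that $\mathbf X\succeq zz^{\mathrm T}$. Then

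$$
\mathbf X+\varepsilon^2\mathbf I+\varepsilon\,(ze_k^{\mathrm T}+e_kz^{\mathrm T})\ \succeq\ (z+\varepsilon e_k)(z+\varepsilon e_k)^{\mathrm T}\ \succeq\ 0 .
$$

The left side, divided by $1+\varepsilon^2$, is feasible. Its cost differs from that of $\mathbf X$ by $\varepsilon c_kz_{k+1}+O(\varepsilon^2)$, which is negative for a small $\varepsilon$ of the right sign. Hence every minimizer has rank one.

## 2. Notations and Definitions

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $(\cdot)^*$ is the conjugate transpose. The real vector space $\mathbb F_m$ carries the inner product $\langle\mathbf T,\mathbf X\rangle=\operatorname{trace}\{\mathbf T\mathbf X\}$. The standard basis vectors are $e_1,\dots,e_m$. For index sets $A$ and $B$, we write $\mathbf X(A,B)$, $\mathbf X(A)=\mathbf X(A,A)$ and $z(A)$ for submatrices and subvectors. The vector $z_A$ has the same length as $z$, agrees with $z$ on $A$, and is zero elsewhere. The edge set of a graph $\mathcal G$ is $\mathcal E_{\mathcal G}$. The graph $\mathscr G(\mathbf T)$ joins $i\ne j$ exactly when $T_{ij}\neq0$.

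Two elementary facts will be used:

- If $\mathbf X\succeq0$ and $z\in\operatorname{range}\{\mathbf X\}$, then $\mathbf X\succeq zz^*$ after $z$ is multiplied by a small positive number. Indeed, write $\mathbf X=\mathbf F\mathbf F^*$ and $z=\mathbf F\xi$, and arrange that $\|\xi\|\le1$.
- If no nonzero vector in the range of $\mathbf X$ vanishes on a set $Z$, then $\operatorname{rank}\{\mathbf X\}\le|Z|$, because restriction to $Z$ is injective on the range.

DEFINITION 2.1. *A tree decomposition of $\mathcal G$ is a tree whose nodes, called bags, are sets of vertices. Every vertex and every edge of $\mathcal G$ must lie in some bag, and the bags containing any given vertex must form a subtree. The width is the largest bag size minus one.*

The next definition is needed only for Part (a) of the main theorem.

DEFINITION 2.2. *The number $\operatorname{msr}_{\mathbb F}(\mathcal H)$ is the least rank of a positive semidefinite matrix over $\mathbb F$ whose graph is $\mathcal H$. A vertex set $Z$ forces a vertex $w$ if, for some $u\in Z$ and some connected component $W$ of $\mathcal H-Z$, the only neighbor of $u$ in $W$ is $w$. The number $\mathrm Z^+(\mathcal H)$ is the least size of a set that can be grown to the whole vertex set by repeatedly adding a forced vertex.*

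## 3. Cuts of a Tree Decomposition

This section contains all of the combinatorics that we need. If $U$ and $V$ are adjacent bags, a *link* of the tree edge $UV$ is a pair of vertices, one in $U\setminus V$ and the other in $V\setminus U$.

DEFINITION 3.1 (Enriched Supergraph). *Take a tree decomposition of $\mathcal G$ of width $t$. Pad $\mathcal G$ and the bags with new isolated vertices to obtain a tree decomposition whose bags all have $t+1$ elements. For each tree edge $UV$, add to the graph a perfect matching between $U\setminus V$ and $V\setminus U$. The result is an enriched supergraph of $\mathcal G$.*

This is [1, Definition 3.4], where the matchings are added one leaf at a time.

LEMMA 3.2. *Let $U$ and $V$ be adjacent bags of a tree decomposition of $\mathcal G$. The vertices outside $U\cap V$ can be partitioned into sets $A\supseteq V\setminus U$ and $B\supseteq U\setminus V$ so that no edge of $\mathcal G$, and no link of another tree edge, joins $A$ to $B$.*

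*Proof.* Delete the tree edge $UV$. Let $P$ and $Q$ be the unions of the bags in the subtrees containing $V$ and $U$, respectively. The subtree condition gives $P\cap Q=U\cap V$. Every edge of $\mathcal G$ and every link of another tree edge lies within $P$ or within $Q$. Take $A=P\setminus Q$ and $B=Q\setminus P$. □

## 4. Low-Rank Solutions Via Exchange

We first state the convex program.

**Optimization A:** *Given a graph $\mathcal G$ on $\{1,\dots,m\}$ and matrices $\mathbf T,\mathbf R\in\mathbb F_m$ with $\mathbf R\succeq0$, the problem with the input $(\mathcal G,\mathbf T,\mathbf R)$ is*

$$
\begin{aligned}
\underset{\mathbf X\in\mathbb F_m}{\text{minimize}}\quad&\langle\mathbf T,\mathbf X\rangle\\
\text{subject to}\quad&X_{ij}=R_{ij}\quad\text{if } i=j \text{ or } (i,j)\in\mathcal E_{\mathcal G},\\
&\mathbf X\succeq0 .
\end{aligned}\tag{4.1}
$$

The feasible set is compact and contains $\mathbf R$, so minimizers exist. The positions not fixed by (4.1) are called *free*. A graph on fewer than $m$ vertices is understood to be padded with isolated vertices.

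THEOREM 4.1 ([1, Theorem 4.2]). *Suppose that (1.1) has sparsity graph $\mathcal G$ and a positive-definite solution $\mathbf X^{\rm ref}$. Let $\mathcal G'$ be a supergraph of $\mathcal G$ on $\{1,\dots,m\}$, let $\mathbf T\in\mathbb F_m$ satisfy $\mathscr G(\mathbf T)=\mathcal G'$, and put $\mathbf R=\mathbf X^{\rm ref}\oplus\mathbf I_{m-n}$. Let $\mathbf X$ be any minimizer of Optimization A with the input $(\mathcal G,\mathbf T,\mathbf R)$, and let $\mathbf X^{\rm opt}$ be its leading $n\times n$ submatrix. Then $\mathbf X^{\rm opt}$ solves (1.1), and the following hold.*

*a) Let $\mathcal F$ be the family of graphs $\mathcal H$ on $\{1,\dots,m\}$ with $\mathcal E_{\mathcal G'}\setminus\mathcal E_{\mathcal G}\subseteq\mathcal E_{\mathcal H}\subseteq\mathcal E_{\mathcal G'}$. Then*

$$
\operatorname{rank}\{\mathbf X^{\rm opt}\}\le m-\min_{\mathcal H\in\mathcal F}\operatorname{msr}_{\mathbb F}(\mathcal H), \tag{4.2a}
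$$

$$
\operatorname{rank}\{\mathbf X^{\rm opt}\}\le\max_{\mathcal H\in\mathcal F}\mathrm Z^+(\mathcal H). \tag{4.2b}
$$

*b) If $\mathcal G'$ is an enriched supergraph obtained from a tree decomposition of width $t$, then*

$$
\operatorname{rank}\{\mathbf X^{\rm opt}\}\le t+1. \tag{4.3}
$$

The proof rests on one lemma, which holds for every input of Optimization A, including a singular $\mathbf R$.

LEMMA 4.2 (Exchange). *Let $\mathbf X$ be a minimizer of Optimization A with the input $(\mathcal G,\mathbf T,\mathbf R)$. Let $A$ and $B$ be disjoint vertex sets with no edge of $\mathcal G$ between them. Suppose that $z\in\operatorname{range}\{\mathbf X\}$ and $y\in\operatorname{range}\{\mathbf R\}$ vanish outside $A\cup B$. If $z$ also vanishes at every vertex of $B$ that has a neighbor in $A$ in the graph $\mathscr G(\mathbf T)$, then*

$$
y_B^*\mathbf Tz_A=0 .
$$

*Proof.* Suppose not. After rescaling $z$ and $y$, we may assume that $\mathbf X\succeq zz^*$, that $\mathbf R\succeq yy^*$, and that $c=y_B^*\mathbf Tz_A$ is real and negative. For $\varepsilon>0$, exchange the $B$-parts of $z$ and $\varepsilon y$ to form

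$$
f=z_A+\varepsilon y_B,\qquad g=\varepsilon y_A+z_B,
$$

and set

$$
\mathbf D=ff^*+gg^*-zz^*-\varepsilon^2yy^*,\qquad
\mathbf Y=\frac{\mathbf X+\varepsilon^2\mathbf R+\mathbf D}{1+\varepsilon^2}.
$$

Then $\mathbf Y\succeq0$, because its numerator is $(\mathbf X-zz^*)+\varepsilon^2(\mathbf R-yy^*)+ff^*+gg^*$. Expanding gives

$$
\mathbf D=\mathbf C+\mathbf C^*,\qquad \mathbf C=(z_A-\varepsilon y_A)(\varepsilon y_B-z_B)^* .
$$

Thus $\mathbf D$ is supported on positions between $A$ and $B$. These positions are free, so $\mathbf Y$ is feasible. The last hypothesis gives $z_B^*\mathbf Tz_A=z_B^*\mathbf Ty_A=0$, and therefore

$$
\langle\mathbf T,\mathbf Y\rangle=\langle\mathbf T,\mathbf X\rangle+2c\varepsilon+O(\varepsilon^2).
$$

For small $\varepsilon$, this contradicts the optimality of $\mathbf X$. □

*Proof of Theorem 4.1.* The matrix $\mathbf X^{\rm opt}$ is positive semidefinite and agrees with $\mathbf X^{\rm ref}$ on the diagonal and on the edges of $\mathcal G$, so it solves (1.1). It suffices to prove the rank bounds for $\mathbf X$. Since $\mathbf R\succ0$, every $e_u$ lies in the range of $\mathbf R$.

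*Part (b).* Suppose that $z\in\operatorname{range}\{\mathbf X\}$ vanishes on a padded bag $U$, and let $V$ be an adjacent bag. Take $A$ and $B$ from Lemma 3.2. The only edges of $\mathcal G'$ between them are those of the matching for $UV$, and $z$ vanishes at their ends in $B$. Let $w\in V\setminus U$ be matched to $u\in U\setminus V$. Lemma 4.2 with $y=e_u$ gives

$$
0=e_u^*\mathbf Tz_A=T_{uw}z_w ,
$$

so $z_w=0$. Hence $z$ vanishes on $V$. As the tree is connected, $z$ vanishes on every bag, that is, $z=0$. Therefore $\operatorname{rank}\{\mathbf X\}\le|U|=t+1$.

*Part (a).* We first find a matrix $\mathbf\Phi\in\mathbb F_m$ such that

$$
\mathbf\Phi\succeq0,\qquad\langle\mathbf\Phi,\mathbf X\rangle=0,\qquad\mathscr G(\mathbf\Phi)\in\mathcal F. \tag{4.4}
$$

If $\mathcal E_{\mathcal G'}=\mathcal E_{\mathcal G}$, take $\mathbf\Phi=0$. Otherwise, $\langle\mathbf T,\cdot\rangle$ is not identically zero on the space $\mathcal N$ of matrices in $\mathbb F_m$ supported on the free positions. The affine space

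$$
\mathcal L=\{\mathbf X+\mathbf N\mid\mathbf N\in\mathcal N,\ \langle\mathbf T,\mathbf N\rangle=0\}
$$

contains no positive-definite matrix, since a small step in $\mathcal N$ from such a matrix would beat $\mathbf X$. An affine space that misses a nonempty open convex set lies in a hyperplane that misses that set [9, Theorem 11.2]. So there is a functional $\langle\mathbf\Phi,\cdot\rangle$ that equals a constant $\gamma$ on $\mathcal L$ and exceeds $\gamma$ on all positive-definite matrices. Scaling the latter up and down shows that $\mathbf\Phi\succeq0$ and $\gamma\le0$. Since $\gamma=\langle\mathbf\Phi,\mathbf X\rangle\ge0$, we get $\gamma=0$.

On $\mathcal N$, the functional $\langle\mathbf\Phi,\cdot\rangle$ vanishes wherever $\langle\mathbf T,\cdot\rangle$ does. Hence there is a real $\lambda$ with $\Phi_{ij}=\lambda T_{ij}$ at all free positions. Moreover $\lambda\neq0$, because $\mathbf R-\mathbf X\in\mathcal N$ and $\langle\mathbf\Phi,\mathbf R-\mathbf X\rangle>0$. This proves (4.4).

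Put $\mathcal H=\mathscr G(\mathbf\Phi)$. By (4.4), $\mathbf\Phi\mathbf X=0$. Thus $\operatorname{rank}\{\mathbf X\}\le m-\operatorname{rank}\{\mathbf\Phi\}\le m-\operatorname{msr}_{\mathbb F}(\mathcal H)$, which gives (4.2a).

By (4.4) again, $\mathbf X$ is also a minimizer of Optimization A for the edgeless graph and the matrices $\mathbf\Phi$ and $\mathbf R$. Suppose that $z\in\operatorname{range}\{\mathbf X\}$ vanishes on a set $Z$ that forces $w$ in $\mathcal H$, with $u$ and $W$ as in Definition 2.2. All neighbors of $W$ outside $W$ lie in $Z$. Lemma 4.2, with $A=W$, with $B$ its complement, and with $y=e_u$, gives $\Phi_{uw}z_w=0$. So $z_w=0$. Repeating this step, $z=0$ whenever $Z$ can be grown to the whole vertex set. Hence $\operatorname{rank}\{\mathbf X\}\le\mathrm Z^+(\mathcal H)$, which gives (4.2b). □

The last paragraph reproves, in the form needed here, the nullity bound of [4, Theorem 3.5]. Part (b) uses nothing from Part (a).

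Definiteness cannot simply be dropped from Part (b). Let $\mathcal G$ have three vertices and no edges, take the path of bags $\{1\},\{2\},\{3\}$, and let $\mathbf X^{\rm ref}=\operatorname{diag}\{[1,0,1]\}$. The objective is constant on the feasible set, so $\mathbf X^{\rm ref}$ is a minimizer of rank two although $t=0$.

## 5. Low-Rank Solutions Without Strict Feasibility

In [1], a singular starting point is handled by a second program, which freezes whole bags. The same two lemmas apply to it.

Let $\mathbf X^{\rm ref}$ be any solution of (1.1), and fix a tree decomposition of $\mathcal G$. Let $r$ be the largest rank of $\mathbf X^{\rm ref}(V)$ over the bags $V$. Give each bag $V$ its own $r-\operatorname{rank}\{\mathbf X^{\rm ref}(V)\}$ new vertices, and put $\mathbf R=\mathbf X^{\rm ref}\oplus\mathbf I$. From now on, bags are the enlarged ones, so $\mathbf R(V)$ has rank $r$ for every bag. (We read [1, (5.30)] as retaining all entries of $\mathbf X^{\rm ref}$ inside a bag, as the conclusion stated there requires.)

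For adjacent bags $U$ and $V$, define the generalized Schur complement

$$
\mathbf S_{UV}=\mathbf R(U\setminus V)-\mathbf R(U\setminus V,U\cap V)\,\mathbf R(U\cap V)^+\,\mathbf R(U\cap V,U\setminus V),
$$

where $(\cdot)^+$ is the pseudoinverse. Choose weight matrices $\mathbf T_{UV}=\mathbf T_{VU}^*$ with rows indexed by $U\setminus V$ and columns by $V\setminus U$.

**Optimization B:** *With the sum taken once over each tree edge,*

$$
\begin{aligned}
\underset{\mathbf X}{\text{minimize}}\quad&\sum_{UV}\operatorname{Re}\operatorname{trace}\{\mathbf T_{UV}\,\mathbf X(U\setminus V,V\setminus U)^*\}\\
\text{subject to}\quad&\mathbf X(V)=\mathbf R(V)\ \text{ for every bag }V,\qquad\mathbf X\succeq0 .
\end{aligned}
$$

THEOREM 5.1 ([1, Theorem 5.4]). *Suppose that every tree edge $UV$ satisfies*

$$
\operatorname{rank}\{\mathbf S_{UV}\mathbf T_{UV}\mathbf S_{VU}\}=\min\big\{\operatorname{rank}\{\mathbf S_{UV}\},\operatorname{rank}\{\mathbf S_{VU}\}\big\}. \tag{5.1}
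$$

*Then the leading $n\times n$ submatrix of every minimizer $\mathbf X$ of Optimization B solves (1.1) and has rank exactly $r$.*

*Proof.* Block elimination gives

$$
\mathbf R(U)=\mathbf L\,\big(\mathbf R(U\cap V)\oplus\mathbf S_{UV}\big)\,\mathbf L^*,\qquad
\mathbf L=\begin{bmatrix}\mathbf I&0\\ \mathbf R(U\setminus V,U\cap V)\,\mathbf R(U\cap V)^+&\mathbf I\end{bmatrix}.
$$

This has two consequences. First, a vector $(0,s)$ lies in the range of $\mathbf R(U)$ exactly when $s$ lies in the range of $\mathbf S_{UV}$. Second, $\mathbf S_{UV}$ and $\mathbf S_{VU}$ both have rank $r-\operatorname{rank}\{\mathbf R(U\cap V)\}$. Condition (5.1), which is symmetric in $U$ and $V$, therefore says that $\mathbf S_{UV}\mathbf T_{UV}$ is injective on the range of $\mathbf S_{VU}$. Note also that the ranges of $\mathbf X$ and $\mathbf R$ both restrict, on a bag $V$, to the range of $\mathbf X(V)=\mathbf R(V)$.

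Optimization B is Optimization A for the graph obtained by making each bag a clique, with a cost matrix $\mathbf T$ that carries the blocks $\frac12\mathbf T_{UV}$ on the links. Suppose that $z\in\operatorname{range}\{\mathbf X\}$ vanishes on $U$, and let $V$ be adjacent to $U$. Then $\zeta=z(V\setminus U)$ lies in the range of $\mathbf S_{VU}$. For each $s$ in the range of $\mathbf S_{UV}$, there is $y\in\operatorname{range}\{\mathbf R\}$ with $y(U\cap V)=0$ and $y(U\setminus V)=s$. Lemmas 3.2 and 4.2 give $s^*\mathbf T_{UV}\zeta=0$. Hence $\mathbf S_{UV}\mathbf T_{UV}\zeta=0$, and so $\zeta=0$.

As before, the zeros spread to every bag. Restriction to $U$ is thus injective on the range of $\mathbf X$, so $\operatorname{rank}\{\mathbf X\}=\operatorname{rank}\{\mathbf R(U)\}=r$. The leading submatrix agrees with $\mathbf X^{\rm ref}$ on every original bag. It therefore solves (1.1) and has a principal submatrix of rank $r$. □

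## 6. Conclusions

The two tree-decomposition theorems of [1] have a common cause. If a vector in the range of a minimizer vanished on one bag but not on the next, an exchange across the cut between them would lower the objective. A positive-definite starting point provides the vector needed for the exchange in Optimization A, and the rank condition (5.1) provides it in Optimization B. Convex separation is used only for the bounds on arbitrary supergraphs, and OS-vertex sequences are not used at all.
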